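\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\smallqed}{\hfill {\tiny ($\diamond$)} \medskip}
\newcommand{\FF}{\mathcal{F}}

\title{A Short Proof that (1,1)-Cluster Editing is in P}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An instance of $(1,1)$-Cluster Editing consists of a graph $G$ and weights
$a^*,d^*:V(G)\to\{0,1\}$. The question is whether $G$ can be made a disjoint union of cliques
with at most $a^*(v)$ edge additions and at most $d^*(v)$ edge deletions at each vertex $v$.
Abu-Khzam (2017) conjectured that this can be decided in polynomial time. Gutin and Yeo (2023)
proved the conjecture by a long case analysis that eliminates 4-cycles, and asked for a simpler
argument. We give one. It rests on the observation that whenever a solution divides a 4-cycle
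between two cliques, these cliques together cover exactly the closed neighbourhood of the cycle.
So (i) one way of dividing each 4-cycle can be fixed in advance, and (ii) what remains is a single
matching problem.
\end{abstract}

\section{Introduction}

A {\em cluster graph} is a graph all of whose components are complete. In {\sc Cluster Editing}
one has to reach a cluster graph from a given graph by adding and deleting at most $k$ edges in
total. The problem is {\sf NP}-complete \cite{KrivanekM86,ShamirST04}. Komusiewicz and Uhlmann
\cite{KomusiewiczU2012} and Abu-Khzam \cite{AbuKhzam2017} studied versions that limit the number
of changes at each vertex.

This paper concerns Abu-Khzam's version, $(a,d)$-{\sc Cluster Editing}, where $a$ and $d$ are
fixed. Its input is a graph $G$ with weights $a^*:V(G)\to\{0,\dots,a\}$ and
$d^*:V(G)\to\{0,\dots,d\}$. The triple $(G,a^*,d^*)$ is a YES-instance if some cluster graph can
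be obtained from $G$ so that each vertex $v$ is incident with at most $a^*(v)$ added edges and at
most $d^*(v)$ deleted edges. The total number of changes is unrestricted. By
\cite{AbuKhzam2017,KomusiewiczU2012}, the problem is in {\sf P} if $d=0$ or $(a,d)=(0,1)$, and it
is {\sf NP}-complete if $d\ge2$, or if $d=1$ and $a\ge2$. Abu-Khzam conjectured that the remaining
case $a=d=1$ is in {\sf P}.

Gutin and Yeo \cite{GutinY2023} proved the conjecture, and theirs is the only earlier proof we
know of. They apply five reductions and then a matching algorithm. Most of the work goes into
removing 4-cycles, which they classify by the degrees of their vertices and by the edges nearby.
They ask whether this part can be shortened and simplified. In related work, Campbell, H\"orsch
and Moore \cite{CampbellHM2023} use general factors to decide whether a graph decomposes into a
matching and a forest of paths with at most two edges each. This covers the instances that have
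no 3-cycle, no 4-cycle, and all weights equal to 1.

We prove the theorem of Gutin and Yeo, for all graphs and all weights, without removing or
classifying the 4-cycles. We view the problem as that of partitioning $V(G)$ into candidate
clusters, and proceed in two stages.
\begin{description}
\item[Stage 1] Remove the triangles. Then prune the family of candidates by one exchange rule,
which is the same for every 4-cycle.
\item[Stage 2] Decide by one matching computation whether the pruned family contains a partition.
\end{description}

Several ingredients come from earlier work. The removal of triangles is due to Abu-Khzam
\cite[Section~5.1]{AbuKhzam2017} and is also the first step in \cite{GutinY2023}. Both papers use
the fact that a solution deletes either no edge or two opposite edges of a 4-cycle.
Lemma~\ref{lem:shapes} is essentially \cite[Lemma~11]{GutinY2023}, and our choice of a minimal
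factor in Stage~2 adapts the choice of a maximal matching in \cite[Lemma~8]{GutinY2023}. What is
new is the exchange rule, together with the contraction that it makes possible in Stage~2. The
only result we use without proof is Edmonds' theorem that a maximum-weight matching in a graph
can be found in polynomial time \cite{Edmonds1965}.

Section~\ref{sec:scheme} states the two reductions of Stage~1. Section~\ref{sec:alg} carries out
Stage~2 and deduces the theorem. The reductions are proved in Section~\ref{sec:red}, and
Section~\ref{sec:disc} contains closing remarks.

\medskip

We will use the following terminology. Graphs are finite and simple, and {\em $C_3$-free} means
having no triangle. The path and the cycle of order $n$ are written $P_n$ and $C_n$. From now on,
an {\em instance} is an instance $(G,a^*,d^*)$ of $(1,1)$-{\sc Cluster Editing}.

A non-empty set $X\subseteq V(G)$ is {\em good} if $G[X]$ is connected and every $v\in X$ has at
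most $d^*(v)$ neighbours outside $X$ and at most $a^*(v)$ non-neighbours in $X\setminus\{v\}$. A
{\em good partition} is a partition of $V(G)$ into good sets. An instance is a YES-instance if
and only if it has a good partition. Indeed, the parts of a good partition can serve as the
cliques. Conversely, given the cliques $K$ of a solution, the components of the graphs $G[K]$
form a good partition. The following is immediate from $d^*\le1$.
\begin{itemize}
\item[($*$)] The edges joining different parts of a good partition form a matching, and no cycle
contains exactly one of them.
\end{itemize}

\section{Scheme of the reductions to special families of good sets}\label{sec:scheme}

The first reduction disposes of triangles.

\begin{lemma}\label{lem:triangle}
Given an instance, in polynomial time we can either recognize it as a NO-instance or construct an
equivalent $C_3$-free instance.
\end{lemma}

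The second reduction changes neither the graph nor the weights. It only restricts which good sets
may be used. For a family $\FF$ of good sets, an {\em $\FF$-partition} is a partition of $V(G)$
into members of $\FF$. A vertex is {\em free} if it lies on no 4-cycle. An edge is {\em rigid}
(for $\FF$) if it lies on a 4-cycle and no member of $\FF$ contains exactly one of its ends. We
call $\FF$ {\em special} if
\begin{itemize}
\item[(S1)] every good set consisting of free vertices belongs to $\FF$, and
\item[(S2)] every 4-cycle has two opposite edges that are rigid.
\end{itemize}

\begin{lemma}\label{lem:special}
Given a $C_3$-free instance, in polynomial time we can construct a special family $\FF$ such that
a good partition exists if and only if an $\FF$-partition exists.
\end{lemma}

\section{Polynomial-time algorithm for special families}\label{sec:alg}

We begin with two known facts, and include their proofs.

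\begin{lemma}\label{lem:shapes}
In a $C_3$-free instance, every good set induces $P_1$, $P_2$, $P_3$ or $C_4$.
\end{lemma}
\begin{proof}
If $X$ is good, then $G[X]$ is connected and its non-edges form a matching, say of size
$m\le|X|/2$. Removing one end of each non-edge leaves a clique, so $|X|-m\le2$. Hence $|X|\le4$,
with $m=1$ if $|X|=3$ and $m=2$ if $|X|=4$.
\end{proof}

A {\em $(g,f)$-factor} of a graph $H$ is a spanning subgraph $F$ with
$g(v)\le\deg_F(v)\le f(v)$ for all $v\in V(H)$. The next proof is the standard reduction of
factors to matchings, which goes back to Tutte \cite{Tutte1954}; see also \cite{Shiloach1981}.

\begin{lemma}\label{lem:factor}
Given a graph $H$ and functions $g,f:V(H)\to\{0,1,2\}$ with $g\le f$, we can decide in polynomial
time whether $H$ has a $(g,f)$-factor.
\end{lemma}
\begin{proof}
Build a new graph as follows. For each edge $e=uv$ of $H$ take two adjacent vertices $e_u,e_v$,
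and mark both. For each vertex $v$ of $H$ take $f(v)$ copies of $v$, mark $g(v)$ of them, and
join every copy to $e_v$ for every edge $e$ at $v$.

If a matching $M$ covers all marked vertices, then the edges $e=uv$ with $e_ue_v\notin M$ form a
$(g,f)$-factor, since the degree of $v$ in this subgraph is the number of covered copies of $v$.
Conversely, a $(g,f)$-factor $F$ gives such a matching: take $e_ue_v$ for each $e=uv\notin E(F)$,
and match the remaining vertices $e_v$ to distinct copies of $v$, using the marked copies first.
To test for such a matching, weight each edge by its number of marked ends and find a
maximum-weight matching.
\end{proof}

\begin{lemma}\label{lem:alg}
Given a $C_3$-free instance and a special family $\FF$, we can decide in polynomial time whether
there is an $\FF$-partition.
\end{lemma}
\begin{proof}
We may assume that every vertex lies in a member of $\FF$, as otherwise the answer is no.
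Contract all rigid edges of $G$, discarding loops and merging parallel edges. We call the
resulting vertices {\em nodes} and regard them as subsets of $V(G)$. Every member of $\FF$ is a
union of nodes. By (S2), the one-element nodes are exactly the free vertices.

For $X\in\FF$, let $P(X)$ be the graph to which $G[X]$ contracts. By (S2), a 4-cycle contracts to
at most two nodes. So, by Lemma~\ref{lem:shapes}, $P(X)$ is a path with at most three nodes. It
has three nodes exactly when $G[X]$ is a $P_3$ with no rigid edge, and then all three vertices
are free.

Let $H$ be the union of the paths $P(X)$ over all $X\in\FF$. For each node $B$, let $g(B)$ be the
smallest and $f(B)$ the largest degree of $B$ in those paths $P(X)$ that contain it. By
Lemma~\ref{lem:factor}, it is enough to prove that
\begin{center}
{\em there is an $\FF$-partition if and only if $H$ has a $(g,f)$-factor.}
\end{center}
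Given an $\FF$-partition, the paths $P(X)$ of its parts form a $(g,f)$-factor.

For the converse, call a vertex $v$ {\em light} if it is free and $\deg_G(v)\le d^*(v)+1$. The
two ends of a three-node path $P(X)$ are light, because each has only one neighbour in $X$. Also,
two adjacent light vertices form a good set, so by (S1),
\begin{equation}\label{eq:light}
\{u,v\}\in\FF\quad\text{whenever $u$ and $v$ are adjacent light vertices.}
\end{equation}

\noindent{\bf Claim:} {\em Let $v$ be a node with $f(v)=2$. Then all neighbours of $v$ in $H$ are
light vertices, and any two of them form a member of $\FF$ together with $v$. Moreover, $v$ is
light or $g(v)=2$.}

\medskip

\noindent{\bf Proof of Claim:} The node $v$ is the middle of some three-node path $P(X)$. Thus
$v$ is a free vertex and $\deg_G(v)\le d^*(v)+2$. If $v$ is light, then $\deg_G(v)\le2$, so the
ends of $P(X)$ are its only neighbours and the claim holds.

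Suppose that $v$ is not light. Then every $Y\in\FF$ containing $v$ contains at least two
neighbours of $v$. As $v$ is free, Lemma~\ref{lem:shapes} shows that $G[Y]$ is a $P_3$ with middle
$v$, and neither of its edges is rigid. So $P(Y)$ is a three-node path with middle $v$. It
follows that $g(v)=2$, and that every neighbour $x$ of $v$ in $H$ is an end of such a path. Hence
$x$ is light and $a^*(x)=1$. Since $\deg_G(v)\le d^*(v)+2$, any two such neighbours form a good
set together with $v$, and this set is in $\FF$ by (S1).\smallqed

Now let $F$ be a $(g,f)$-factor of $H$ with as few edges as possible. Suppose that an edge $uv$
of $F$ has $\deg_F(u)=\deg_F(v)=2$. The Claim, applied to $u$ and to $v$, shows that both are
light. Then $g(u),g(v)\le1$ by \eqref{eq:light}, so $F-uv$ is a smaller $(g,f)$-factor, a
contradiction. As $F$ has maximum degree at most 2, each of its components is therefore a path
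with at most three nodes. We check that the union of the nodes of each component is in $\FF$.
\begin{itemize}
\item If the component is a single node $B$, then $g(B)=0$, which means that $B\in\FF$.
\item If it has two nodes, its edge lies in some path $P(X)$. If $P(X)$ has two nodes, the union
is $X$. Otherwise the edge joins the middle $v$ of $P(X)$ to a light vertex. Since
$g(v)\le\deg_F(v)=1$, the Claim shows that $v$ is light too, and \eqref{eq:light} applies.
\item If it has three nodes, apply the Claim to the middle one.
\end{itemize}
Thus the components of $F$ give an $\FF$-partition.
\end{proof}

We can now deduce the theorem.

\begin{theorem}[Gutin and Yeo \cite{GutinY2023}]\label{thm:main}
There is a polynomial-time algorithm for $(1,1)$-{\sc Cluster Editing}.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:triangle} we may assume that the instance is $C_3$-free. Construct $\FF$ by
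Lemma~\ref{lem:special}, and test for an $\FF$-partition by Lemma~\ref{lem:alg}.
\end{proof}

\section{Reductions to special families of good sets}\label{sec:red}

It remains to prove the two lemmas of Section~\ref{sec:scheme}.

\medskip

\noindent{\bf Lemma~\ref{lem:triangle}.} {\em Given an instance, in polynomial time we can either
recognize it as a NO-instance or construct an equivalent $C_3$-free instance.}
\begin{proof}
Let $T$ be a triangle, and let $Q$ be the set of all vertices with at least two neighbours in
$T$. In any good partition, $T$ lies within one part $X$ by ($*$). A vertex of $X$ has at least
two neighbours in $T$: this is clear for the vertices of $T$, and follows from $a^*\le1$ for the
others. A vertex outside $X$ has at most one neighbour in $T$, by ($*$). Hence $X=Q$.

So we answer NO if $Q$ is not good, or if some $v\notin Q$ has more than $d^*(v)$ neighbours in
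$Q$. Otherwise we delete $Q$ and decrease $d^*(v)$, for each remaining vertex $v$, by the number
of its neighbours in $Q$. A set disjoint from $Q$ is good after this change if and only if it was
good before, so the new instance is equivalent to the old one. We repeat this, at most $|V(G)|/3$
times, until no triangle is left.
\end{proof}

For a 4-cycle $C$, let $N[C]$ consist of the vertices of $C$ and all their neighbours. A
{\em split} of $C$ is a partition of $N[C]$ into two good sets, one containing both ends of an
edge of $C$ and the other containing both ends of the opposite edge. All splits of $C$ cover the
same set, so any one of them can replace any other in a partition.

\begin{lemma}\label{lem:split}
Let $C$ be a 4-cycle in a $C_3$-free instance. In every good partition, either $V(C)$ is a part,
or the parts that meet $C$ form a split of $C$.
\end{lemma}
\begin{proof}
If $C$ lies within one part, then this part is $V(C)$ by Lemma~\ref{lem:shapes}. Otherwise, by
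($*$), $C$ meets exactly two parts $X$ and $Y$, and they contain opposite edges of $C$.

Each vertex of $C$ has a neighbour on $C$ outside its own part. All its other neighbours must
therefore be in its own part, and so $N[C]\subseteq X\cup Y$. On the other hand, a vertex of
$(X\cup Y)\setminus V(C)$ shares its part with two vertices of $C$. As $a^*\le1$, it is adjacent
to at least one of them. So $X\cup Y\subseteq N[C]$.
\end{proof}

\noindent{\bf Lemma~\ref{lem:special}.} {\em Given a $C_3$-free instance, in polynomial time we
can construct a special family $\FF$ such that a good partition exists if and only if an
$\FF$-partition exists.}
\begin{proof}
Start with the family $\FF$ of all good sets. These have at most four vertices by
Lemma~\ref{lem:shapes}, so they can be listed in polynomial time. Go through the 4-cycles $C$ of
$G$ one at a time, and apply the following rule to each.
\begin{quote}
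{\bf Exchange rule.} If $C$ has a split with both sets in the current family $\FF$, choose one
such split. Discard from $\FF$ every set that meets $C$, other than $V(C)$ and the two sets of the
chosen split (if one was chosen).
\end{quote}
This takes polynomial time, as there are $O(|V(G)|^4)$ sets and 4-cycles.

Suppose that an $\FF$-partition exists just before the rule is applied to $C$. If $V(C)$ is one
of its parts, then no part is discarded. Otherwise, by Lemma~\ref{lem:split}, the parts that meet
$C$ form a split with both sets in $\FF$. So the rule does choose a split, and we replace these
two parts by the two chosen sets. The other parts avoid $C$ and are not discarded. In either case
an $\FF$-partition exists afterwards. Hence, if there is a good partition, then there is an
$\FF$-partition for the final family $\FF$. The converse is trivial.

Only sets that meet a 4-cycle are discarded, so (S1) holds. Once $C$ has been processed, each
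member of $\FF$ that meets $C$ does so in all of $V(C)$ or in the ends of one of two fixed
opposite edges of $C$. These two edges are then rigid, and they stay rigid as $\FF$ shrinks. So
(S2) holds.
\end{proof}

\section{Discussion}\label{sec:disc}

Gutin and Yeo asked for a simpler replacement for the four reductions that follow the removal of
triangles in \cite{GutinY2023}. Here the exchange rule takes the place of all four. The saving
comes from modifying the family of candidate clusters rather than the graph. To replace a 4-cycle
by a gadget, one has to know the degrees and weights around it and how it meets other 4-cycles.
The exchange rule needs no such analysis. The weights are absorbed in the definition of a good
set, and overlapping 4-cycles cause no difficulty because discarding sets never destroys a rigid
edge.

\begin{thebibliography}{9}

\bibitem{AbuKhzam2017}
F.~N. Abu-Khzam.
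\newblock On the complexity of multi-parameterized cluster editing.
\newblock {\em J. Discrete Algorithms}, 45:26--34, 2017.
\newblock Section numbers refer to arXiv:1511.09360.

\bibitem{CampbellHM2023}
R.~Campbell, F.~H\"orsch, and B.~Moore.
\newblock Decompositions into two linear forests of bounded lengths.
\newblock arXiv:2301.11615, 2023.

\bibitem{Edmonds1965}
J.~Edmonds.
\newblock Maximum matching and a polyhedron with 0,1-vertices.
\newblock {\em J. Res. Nat. Bur. Standards Sect. B}, 69B:125--130, 1965.

\bibitem{GutinY2023}
G.~Gutin and A.~Yeo.
\newblock (1,1)-Cluster Editing is polynomial-time solvable.
\newblock {\em Discrete Appl. Math.}, 340:259--271, 2023.
\newblock Lemma numbers refer to arXiv:2210.07722.

\bibitem{KomusiewiczU2012}
C.~Komusiewicz and J.~Uhlmann.
\newblock Cluster editing with locally bounded modifications.
\newblock {\em Discrete Appl. Math.}, 160(15):2259--2270, 2012.

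\bibitem{KrivanekM86}
M.~K\v{r}iv\'anek and J.~Mor\'avek.
\newblock {NP}-hard problems in hierarchical-tree clustering.
\newblock {\em Acta Inform.}, 23(3):311--323, 1986.

\bibitem{ShamirST04}
R.~Shamir, R.~Sharan, and D.~Tsur.
\newblock Cluster graph modification problems.
\newblock {\em Discrete Appl. Math.}, 144(1--2):173--182, 2004.

\bibitem{Shiloach1981}
Y.~Shiloach.
\newblock Another look at the degree constrained subgraph problem.
\newblock {\em Inf. Process. Lett.}, 12(2):89--92, 1981.

\bibitem{Tutte1954}
W.~T. Tutte.
\newblock A short proof of the factor theorem for finite graphs.
\newblock {\em Canad. J. Math.}, 6:347--352, 1954.

\end{thebibliography}
\end{document}
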